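# Linearly $q^\pi$-Realizable MDPs Can Be Far from Linear MDPs Even If You Know What to Ignore

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov decision processes (MDPs) of horizon $H$ in which the action-values of all policies are within $\eta$ of the span of $d$ features. Weisz, György and Szepesvári (2023) showed that such an MDP becomes an approximately linear MDP once its low-range states are skipped. We determine the costs of this reduction.

- If every state has range at least $\alpha$, the worst-case nonlinearity of the transitions is $\Theta(d\eta/\alpha)$, and $\Theta(d^{3/2}\eta/\alpha)$ in total variation. With two actions and a short horizon, the factor $d$ becomes $2^{\Theta(H)}\sqrt d$.
- The best skipping rule that loses at most $\varepsilon$ in value leaves nonlinearity $\Theta(H\eta/\varepsilon)$, independently of $d$.
- The resulting linear MDP needs dimension $\Omega(dH)$, even with new features and arbitrary auxiliary states, unless its dimension times its horizon is $\exp(\Omega(d^{1/4}))$. If stages must be preserved, the dimension itself is $\exp(\Omega(d^{1/4}))$. Both statements hold for $\eta=0$.

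The first construction also yields two-action MDPs with no low-range states that take exponentially many episodes to learn, at a misspecification where linear MDPs take polynomially many.

## 1 Introduction

Two assumptions dominate the theory of reinforcement learning (RL) with linear features. In a *linear MDP* (Jin et al., 2020), the features predict the reward and the law of the next state. Under *$q^\pi$-realizability* (Du et al., 2020), they only predict the action-values of each policy.

Weisz et al. (2023) connected the two through the *range* of a state, the largest effect that the action taken there can have on the value of any policy. They proved that a $q^\pi$-realizable MDP without low-range states is approximately linear. They also sketched how skipping such states produces a linear MDP in general, and built on this the first sample-efficient online algorithm for the class. The same structural lemma underlies the oracle-efficient algorithm of Mhammedi (2024) and the offline results of Tkachuk et al. (2024, 2025).

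The reduction has three costs. The misspecification grows by a factor of about $d^{3/2}$. It is also divided by the skipping threshold, which is why accuracy $\varepsilon$ requires $\eta$ of order $\varepsilon^2$. Finally, the dimension grows from $d$ to $dH$. To our knowledge, none of these costs was known to be necessary. We give matching upper and lower bounds for all three (Table 1). The lower bounds hold even if the MDP is fully known and the features are chosen anew.

| Quantity | Weisz et al. (2023) | This work |
|---|---|---|
| Nonlinearity when all ranges are at least $\alpha$ | $\tilde O(d^{3/2}\eta/\alpha)$ | $\Theta(d\eta/\alpha)$ |
| The same, in total variation | – | $\Theta(d^{3/2}\eta/\alpha)$ |
| The first row, for two actions and constant $H\ge4$ | $\tilde O(d^{3/2}\eta/\alpha)$ | $\Theta(\sqrt d\,\eta/\alpha)$ |
| Nonlinearity after skipping with loss $\varepsilon$ | $\mathrm{poly}(d,H)\,\eta/\varepsilon$ (sketch) | $\Theta(H\eta/\varepsilon)$ |
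| Dimension of the linear MDP | $O(dH)$ (sketch) | $\Theta(dH)$ |
| The same, with stages preserved | – | $\exp(\Omega(d^{1/4}))$ |

*Table 1: Worst-case costs of the reduction for small $\eta$. Rows 1 and 2 assume $H\ge\log_2 d$. Row 5 assumes that both horizons are $\exp(o(d^{1/4}))$.*

These bounds concern the reduction. We also prove one bound for all learning algorithms (Theorem 3.8), which shows that under misspecification, low-range states are not the only source of extra difficulty. We do not claim a sample-complexity separation when $\eta=0$.

Section 2 fixes notation, and Section 3 states the results. Section 4 presents the tools, including an example showing that a linear MDP cannot delay a transition by one step. Section 5 outlines the proofs and Section 6 lists open questions. The appendices contain the full proofs.

## 2 Preliminaries

An MDP has finite disjoint stages $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, a finite action set, a kernel $P$ from each stage to the next, and rewards in $[0,1]$ with mean $r$. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$, which is zero at stage $H$. Policies are memoryless and may randomize. The symbols $v^\pi,q^\pi,v^\star$ have their usual meaning, and $\mathbb E_{\pi,s,a}$ refers to taking $a$ in $s$ and then following $\pi$.

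For a feature map $\psi$ and a function $y$ on a set of state-action pairs of one stage, let
$$\operatorname{dist}_\psi(y)=\min_\theta\max_{s,a}|y(s,a)-\langle\psi(s,a),\theta\rangle|.$$
The MDP comes with a $d$-dimensional feature map $\varphi$. Its *misspecification* $\eta$ is the supremum of $\operatorname{dist}_\varphi(q^\pi)$ over policies and stages. Define
$$\operatorname{range}^\pi(s)=\max_{a,b}\,\big(q^\pi(s,a)-q^\pi(s,b)\big),\qquad \operatorname{range}(s)=\max_\pi\operatorname{range}^\pi(s).$$
Since $q^\pi$ is affine in the action distribution of any one state, every convex function of $q^\pi$ is maximized by a deterministic policy.

When there are two actions, we call them $+$ and $-$ and identify them with $\pm1$. We then put $g^\pi(s)=q^\pi(s,+)-q^\pi(s,-)$ and $\sigma^\pi(s)=\pi(+|s)-\pi(-|s)$, so that
$$v^\pi(s)=\tfrac12\big(q^\pi(s,+)+q^\pi(s,-)\big)+\tfrac12\sigma^\pi(s)g^\pi(s).\tag{1}$$

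Weisz et al. (2023) define the range through the linear approximations, which changes it by at most $2\eta$. They also bound the norms of features and parameters. In all our hard instances these norms are polynomial in $d$ and $H$, while the competing linear MDP is allowed arbitrary norms. The letters $c,C$ denote positive absolute constants.

## 3 What the passage to linear MDPs costs

**Definition 3.1 (Nonlinearity).** For a sub-probability kernel $K$ and a feature map $\psi$ on its domain, let
$$\kappa_\psi(K)=\max_{\|f\|_\infty\le1}\operatorname{dist}_\psi(Kf),\qquad \kappa^{\rm TV}_\psi(K)=\inf_\mu\max_z\sum_{s'}\big|K(s'|z)-\langle\psi(z),\mu(s')\rangle\big|.$$
For an MDP $M$, the quantities $\kappa_\psi(M)$ and $\kappa_\psi^{\rm TV}(M)$ are the maxima over the kernels of its stages.

We always have $\kappa_\psi\le\kappa^{\rm TV}_\psi\le1$. The total-variation notion is that of Jin et al. (2020). The first notion is that of Weisz et al. (2023), who use test functions with values in $[0,H]$. Since $r=q^\pi-Pv^\pi$, their misspecification, rewards included and norms aside, lies between $H\kappa_\varphi/2$ and $\eta+H\kappa_\varphi$.

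**Definition 3.2 (Skipping rule).** Fix a default action $a_0$, which is $-$ when there are two actions. A *skipping rule* is a map $\tau$ from states to $[0,1]$ with $\tau(s_1)=1$. In state $s$ the agent receives control with probability $\tau(s)$, and otherwise $a_0$ is played.

- $\operatorname{loss}(\tau)$ is $v^\star(s_1)$ minus the best value attainable under the rule.
- $K_\tau(s'|s,a)$ is the probability that, after $(s,a)$, the agent next receives control in $s'$.
- $\kappa_\psi(\tau)$ is the maximum over $h$ of the nonlinearity of $K_\tau$ on the pairs with $s\in\mathcal S_h$ and $\tau(s)>0$.

The kernel $K_\tau$ jumps over stages, so it must still be turned into a staged MDP. We allow this to be done very freely.

**Definition 3.3 (Representation).** Let $\tau$ be the indicator of a set $\mathcal X$. An MDP $M'$ of any horizon *represents* $(M,\mathcal X)$ if:

1. Each of its states is either a *copy* of a state in $\mathcal X$ or *auxiliary*, and its initial state is a copy of $s_1$.
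2. If $a$ is played in any copy of $s$, and $a_0$ is played in auxiliary states, then the next copy visited is a copy of $s'$ with probability $K_\tau(s'|s,a)$.

**Problem 3.4 (informal).** How small can the loss, the nonlinearity and the dimension be made?

We begin with the case where nothing needs to be skipped, the subject of Proposition 3.4 of Weisz et al. (2023).

**Theorem 3.5 (No low-range states).**

(i) Suppose all states of $M$ have range at least $\alpha>0$. Let $\Gamma=d$ in general, and $\Gamma=\min\{d,3^H\sqrt d\}$ for two actions. Then
$$\kappa_\varphi(M)\le 8\Gamma\eta/\alpha,\qquad \kappa_\varphi^{\rm TV}(M)\le16\sqrt d\,\Gamma\eta/\alpha.$$

(ii) Let $d,H\ge4$, $\alpha,p\in(0,1]$, $D\ge1$ and $\gamma=\min\{d,2^{H/2}\sqrt d\}$. There are two-action MDPs $M_1,M_2$, with $d$ features, horizon $H$ and all ranges at least $\alpha$, such that:

- $M_1$ has $\eta\le4p\alpha/\gamma$, and $\kappa_\psi(M_1)\ge p$ for every $\psi$ of dimension $D$.
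- $M_2$ has $\eta\le Cp\alpha/(\gamma\sqrt d)$, and $\kappa^{\rm TV}_\psi(M_2)\ge p/10$ for every $\psi$ of dimension $d$.

Thus an MDP of logarithmic horizon can have all ranges equal to $1$ and $\eta\le4/d$, and still have the largest possible nonlinearity in any prescribed dimension. The factor $d$ disappears if states are skipped by a criterion other than the range.

**Theorem 3.6 (Optimal skipping).**

(i) For every MDP and $\varepsilon>0$, some $\{0,1\}$-valued rule has $\operatorname{loss}(\tau)\le\varepsilon$ and $\kappa_\varphi(\tau)\le4H\eta/\varepsilon$.

(ii) Let $H\ge3$, $0<\varepsilon\le H/32$, $D\ge1$, and let $n\ge3(D+1)$ be an integer. Put $\eta_n=32\varepsilon/(H(n-1))$. There is a two-action MDP with $d=2$ and $\eta\le\eta_n$ in which every rule with $\operatorname{loss}(\tau)\le\varepsilon$ has
$$\kappa_\psi(\tau)\ge H\eta_n/(64\varepsilon)\quad\text{for every $\psi$ of dimension $D$.}$$

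As $\eta\to0$, the worst-case value of $\min_\tau\{\operatorname{loss}(\tau)+\kappa_\varphi(\tau)\}$ is therefore $\Theta(\sqrt{H\eta})$. An analysis that pays for both terms cannot avoid a quadratic relation between $\eta$ and the accuracy.

The representation sketched by Weisz et al. (2023, Appendix C) places a copy of $s$ at stage $k$ when $s$ is the $k$-th state that is not skipped. It stores $\varphi(s,a)$ in the block of $\mathbb R^{dH}$ indexed by the original stage of $s$, and sends finished episodes to a sink. If $f$ equals $b$ at the sink, its one-step expectation is $b+K_\tau(f-b)$. With one constant feature added, the dimension is $dH+1$ and the nonlinearity is at most $2\kappa_\varphi(\tau)$.

One might hope to save the factor $H$ by letting trajectories wait in auxiliary states until their stage numbers agree again. This fails.

**Theorem 3.7 (Dimension).** For $d\ge8$ and $H\ge4$ there is a two-action MDP $M$ with $\eta=0$ and all ranges in $\{0,1\}$ with the following property. Let $\mathcal X$ be its set of states of range $1$. Let $M'$ have horizon $H'$, represent $(M,\mathcal X)$, and satisfy $\kappa_\psi(M')\le1/100$ for some $\psi$ of dimension $D$. Then
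$$D\ge dH/200\qquad\text{or}\qquad DH'\ge c\exp(c\,d^{1/4}).$$
If $H\ge19$ and every copy lies in the same stage as its original, then $D\ge c\exp(c\,d^{1/4})$.

The last theorem concerns online learning.

**Theorem 3.8 (Learning with nothing to ignore).**

(i) Let $d\ge32$ and $H\ge2\log_2d$. There is a family of two-action MDPs with all ranges at least $1/H$ and $\eta\le C\sqrt{H/d}$ on which returning a $1/8$-optimal policy with probability $1/2$ takes at least $2^{H/2}$ episodes.

(ii) Suppose a two-action MDP has $\kappa_\varphi(M)\le\kappa$ and $\operatorname{dist}_\varphi(r)\le\kappa$ at every stage, for a known $\kappa\in(0,1]$. Then a $12H^2\kappa$-optimal policy can be found with probability $1-\zeta$ in $\mathrm{poly}(d,H,1/\kappa,\log(1/\zeta))$ episodes.

Take $H=\lfloor d^{1/6}\rfloor$, $d$ large, and misspecification $C\sqrt{H/d}$ in both parts. Accuracy $1/8$ then costs $\mathrm{poly}(d)$ episodes for linear MDPs and $2^{\Omega(d^{1/6})}$ under $q^\pi$-realizability. An oracle reporting whether $\operatorname{range}(s)<\alpha$ is useless here for every $\alpha\le1/H$.

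Part (i) modifies the tree of Du et al. (2020), in which almost all states have range zero. Part (ii) is included for comparison. It adapts the filtered regression of Amortila et al. (2024) and the coverability argument of Xie et al. (2023).

**Our approach.** The range maximizes over policies separately at each state, whereas $\eta$ constrains one policy at a time. We build $\Omega(d)$ groups of states, each of which matters under some policy, while their total importance under any one policy is at most that of a single group. For the dimension bound, we show that two consecutive low-rank steps transmit exponentially less correlation than one such step can.

## 4 Constructions and tools

The lemmas of this section are proved in Appendix F.

### 4.1 Functions realized by one policy

The first lemma isolates the idea behind Lemma 4.7 of Weisz et al. (2023).

**Lemma 4.1.** Let $\pi,\pi'$ be policies and let $y:\mathcal S_t\to\mathbb R$ satisfy $|y|\le\operatorname{range}^\pi$. There are policies $\pi^+,\pi^-$ such that, at all stages before $t$,
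$$q^{\pi^+}(s,a)-q^{\pi^-}(s,a)=\mathbb E_{\pi',s,a}\,y(S_t).$$

This lemma makes use of averages of $\operatorname{range}^\pi$ over policies, while an optimal design controls their root mean square. Grothendieck's inequality compares the two at a constant loss per stage.

**Lemma 4.2.** Suppose there are two actions. For each stage $h$ and distribution $\lambda$ over deterministic policies, there is another such distribution $\rho$ with
$$\big(\mathbb E_{\pi\sim\lambda}\,g^\pi(s)^2\big)^{1/2}\le3^{H-h}\,\mathbb E_{\pi\sim\rho}|g^\pi(s)|\qquad\text{for all }s\in\mathcal S_h.$$

### 4.2 Selectors: ranges that exclude each other

**Definition 4.3 (Selector).** Take a rooted tree of depth $k\ge1$ in which every node at depth $j-1$ has $n_j$ children. An internal node $w$ with $n$ children has states $(w,x)$ for $x\in\{\pm1\}^n$. Time runs from the leaves to the root.

If $w$ is the $i$-th child of $w'$, let $\mu_{w,a}$ be uniform on $\{(w',x):x_i=a\}$. At a non-root internal node $w$, action $a$ pays nothing and draws the next state from $\mu_{w,a}$. At the root, action $+$ pays $\alpha$, action $-$ pays nothing, and both have the same continuation.

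For a non-root node, put $Q^\pi(w,a)=\mathbb E_{s\sim\mu_{w,a}}v^\pi(s)$ and $g_w^\pi=Q^\pi(w,+)-Q^\pi(w,-)$. For the root, put $g_w^\pi=\alpha$. The states at the leaves are supplied by each application.

**Lemma 4.4.** For every non-root node $w$, both $g_w^\pi=\alpha$ and $g_w^\pi=-\alpha$ can be attained by choosing the policy inside the selector. For every policy,
$$\sum_{w\text{ a leaf}}|g_w^\pi|\le\alpha\prod_{j=1}^k c_{n_j},\qquad\text{where } c_1=c_2=1\text{ and }c_n\le\sqrt n.$$

The equality $c_2=1$ is the identity behind the CHSH inequality (Clauser et al., 1969). Each binary level doubles the number of nodes of range $\alpha$ without increasing their total gap.

### 4.3 Linear MDPs cannot wait

**Lemma 4.5.** Let $z_0,\dots,z_D$ lie in the domain of $K$. Suppose that for every $\xi\in\{\pm1\}^{D+1}$, some $f$ with $\|f\|_\infty\le1$ has $\xi_iKf(z_i)\ge\beta$ for all $i$. Then $\kappa_\psi(K)\ge\beta$ for every $\psi$ of dimension $D$.

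It follows that the rows of a nearly linear kernel must overlap.

**Lemma 4.6.** Let $K$ be a probability kernel with $\kappa_\psi(K)\le\kappa$ for some $\psi$ of dimension $D$. Let $Z$ have any law, let $Y\sim K(\cdot|Z)$, and let $\mu$ be the law of $Y$. For every $\delta\in(0,1]$,
$$\mathbb P\big[K(Y|Z)>(D/\delta^2)\,\mu(Y)\big]\le\kappa+2\delta.$$

Consider the probability kernel on $\{\pm1\}^n$ given by
$$k_n(y|x)=2^{-n}\cdot\tfrac12\big(1+\langle x,y\rangle/\sqrt n\big)^2.$$
It is quadratic in $x$, so its rank is $O(n^2)$. Nevertheless, it cannot be split into two nearly linear steps.

**Lemma 4.7.** Let $X$ be uniform on a subset of $\{\pm1\}^n$ of size at least $2^n/L$. Let $X\to W\to Y$ be a Markov chain on finite sets in which $Y$ has law $k_n(\cdot|X)$ given $X$. Let $G$ be a subset of the support of $W$ with $\mathbb P(W\in G)\ge15/16$.

Suppose that the kernel from $X$ to $W$, and the kernel from $W$ to $Y$ restricted to $G$, each have nonlinearity at most $1/100$ for some $D$-dimensional feature map. Then
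$$DL\ge e^{\sqrt n/4}/(3\cdot10^4\,n).$$

Agarwal et al. (2020) showed that a low-rank kernel may need exponentially many latent states. In Lemma 4.7 the number of intermediate states is unrestricted. The proof uses the level-one inequality on the cube (see Impagliazzo et al., 2014), and the choice of $k_n$ is suggested by the gap-Hamming problem (Chakrabarti and Regev, 2012).

## 5 Proof overview

For Theorem 3.5(i), we split a test function into pieces covered by Lemma 4.1, using either a barycentric spanner or Lemma 4.2. For part (ii), many states with nearly useless features lead to differently tagged leaves of a selector. A test function can read the tag at all leaves at once. A policy affects the value only through the average gap, which Lemma 4.4 makes small.

For Theorem 3.6(i), we construct a near-optimal policy that deliberately gives up $\varepsilon/(2H)$ at every state it keeps. This slack allows its value function to be perturbed in any direction, at all stages simultaneously, without leaving the set of value functions (the polytope of Dadashi et al., 2019). The matching example is a random walk on a complete graph.

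In Theorem 3.7, the kernel $k_n$ is applied after a random delay. By Lemma 4.7, a representation must often skip this delay entirely. This brings states with $\Omega(dH)$ disjoint futures into one stage.

Theorem 3.8(i) attaches a selector to each level of a binary tree. This gives every state a large range while adding only $O(1/d)$ to $\eta$.

## 6 Future work

With two actions, the base of the exponential in Theorem 3.5 lies between $\sqrt2$ and $3$, and we do not know its value. We also do not know the best exponent in place of $1/4$ in Theorem 3.7. Finally, Theorem 3.5 shows that the transitions become constrained when the smallest range exceeds order $d\eta$. It would be interesting to know whether, with two actions, the error of sample-efficient learners drops to $\mathrm{poly}(H)\,\eta$ at the same point.

## A Results used from the literature

**(F1)** (Kiefer and Wolfowitz, 1960.) Every finite $\Theta\subset\mathbb R^d$ carries a distribution $\lambda$ such that $\langle x,\theta\rangle^2\le d\,\mathbb E_{\theta'\sim\lambda}\langle x,\theta'\rangle^2$ for all $\theta\in\Theta$ and $x\in\mathbb R^d$.

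**(F2)** (Kadec and Snobar, 1971.) A subspace of dimension at most $d$ of a normed space is the image of a projection of norm at most $\sqrt d$.

**(F3)** (Grothendieck's inequality; the constant is below $2$ by Krivine, 1979.) For a real matrix $(m_{ij})$ and Euclidean vectors with $\|Y_j\|\le1$,
$$\sum_i\Big\|\sum_jm_{ij}Y_j\Big\|\le2\max_{\|y\|_\infty\le1}\sum_i\Big|\sum_jm_{ij}y_j\Big|.$$

**(F4)** (Kashin, 1977; Garnaev and Gluskin, 1984.) For $1\le n\le N$, some $n$-dimensional subspace of $\mathbb R^N$ is within $\ell_\infty$-distance $C\|u\|_2\sqrt{\ln(eN/n)/n}$ of every $u\in\mathbb R^N$.

## B Proof of Theorem 3.5

### B.1 Upper bounds

Fix a stage $t\ge2$ and $f:\mathcal S_t\to[-1,1]$. Suppose a finitely supported distribution $\rho$ over policies satisfies
$$R(s):=\mathbb E_{\pi\sim\rho}\operatorname{range}^\pi(s)\ge b>0\qquad\text{on }\mathcal S_t.$$
The functions $y_\pi=bf\operatorname{range}^\pi/R$ satisfy $|y_\pi|\le\operatorname{range}^\pi$ and $\mathbb E_\rho y_\pi=bf$. By Lemma 4.1, each $Py_\pi$ is a difference of two action-value functions. Hence
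$$\operatorname{dist}_\varphi(Pf)\le2\eta/b.\tag{2}$$

For each deterministic $\pi$, fix a parameter $\theta_\pi$ that approximates $q^\pi$ within $\eta$ at stage $t$.

*Any number of actions.* We may assume $\alpha\ge8d\eta$, since otherwise $8d\eta/\alpha>1$. Among the $\theta_\pi$, choose a basis $\theta_{\pi_1},\dots,\theta_{\pi_k}$ of their span with maximal volume. By Cramer's rule, every $\theta_\pi$ has coefficients in $[-1,1]$ in this basis. Therefore
$$\alpha\le\operatorname{range}(s)\le2\eta+\sum_{i\le k}\big(\operatorname{range}^{\pi_i}(s)+2\eta\big).$$
As $k\le d$, the uniform distribution on the $\pi_i$ has $R\ge\alpha/(2d)$. By (2), $\operatorname{dist}_\varphi(Pf)\le4d\eta/\alpha$.

*Two actions.* We may assume $\alpha\ge8\sqrt d\,\eta$. Apply (F1) to $\{\theta_\pi\}$ with $x=\varphi(s,+)-\varphi(s,-)$. This gives
$$\alpha\le2\eta+\sqrt d\,\Big(\big(\mathbb E_\lambda g^\pi(s)^2\big)^{1/2}+2\eta\Big),$$
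so the root mean square is at least $\alpha/(2\sqrt d)$. Lemma 4.2 provides $\rho$ with $R\ge\alpha/(2\cdot3^H\sqrt d)$. By (2), $\operatorname{dist}_\varphi(Pf)\le4\cdot3^H\sqrt d\,\eta/\alpha$.

*Total variation.* Let $\Pi$ be the projection of (F2) onto the span of the features at stage $t-1$, in the supremum norm. The matrix $\Pi P$ has entries of the form $\langle\varphi(z),\mu(s')\rangle$. For $\|f\|_\infty\le1$,
$$\|(P-\Pi P)f\|_\infty\le(1+\sqrt d)\operatorname{dist}_\varphi(Pf).$$
The maximum of the left side over $f$ is the largest $\ell_1$-norm of a row of $P-\Pi P$. Thus $\kappa^{\rm TV}_\varphi\le2\sqrt d\,\kappa_\varphi$.

### B.2 Lower bounds

Let $m$ be the power of two in $(d/4,d/2]$. We use a selector with $m$ leaves and depth $k=H-3$.

If $2^k\ge m$, it has $\log_2m$ binary levels and its other levels are unary. Otherwise it has $k-1$ binary levels and one level with branching $m/2^{k-1}$. In both cases Lemma 4.4 gives
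$$\frac1m\sum_{w\text{ a leaf}}|g_w^\pi|\le\frac{\alpha}{\min\{m,\sqrt{m2^{H-4}}\}}\le\frac{8\alpha}{\gamma}.\tag{3}$$

Stage 2 consists of *sources* $j\in[N]$, and $s_1$ moves to a uniform source. Stage 3 consists of pairs $(w,t)$ of a leaf and a *tag*. Source $j$ moves to a uniform leaf with an independent tag whose law depends on $j$. At $s_1$ and at the sources, transitions ignore the action and the reward is $\alpha\mathbf 1\{a=+\}$. In $(w,t)$, action $a$ pays nothing and leads to $\mu_{w,a}$.

Every state has range at least $\alpha$, by Lemma 4.4. From stage 3 on, the indicators of the pairs (node, action) represent all action-values exactly, and there are at most $2m\le d$ of them per stage. Stage 1 needs two features. At stage 2, (1) gives
$$q^\pi(j,a)=\alpha\mathbf 1\{a=+\}+b^\pi+\frac1{2m}\sum_wg^\pi_w\,\mathbb E\big[\sigma^\pi(w,t)\mid j\big],\tag{4}$$
where $b^\pi$ does not depend on $j$.

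*The MDP $M_1$.* Let $N=D+1$. From source $j$, the tag is $j$ with probability $p$ and $0$ otherwise. The part of (4) that depends on $j$ has absolute value at most $4p\alpha/\gamma$, by (3). So the two action indicators achieve the claimed $\eta$.

For signs $\xi_1,\dots,\xi_N$, let $f(w,j)=\xi_j$ and $f(w,0)=0$. Then $Pf(j,+)=p\xi_j$, and Lemma 4.5 gives $\kappa_\psi\ge p$.

*The MDP $M_2$.* Let $N=10(d+1)$. From source $j$, the tag $t\in\{\pm1\}^N$ has law $2^{-N}(1+pt_j)$. Below, $\mathbb E_t$ refers to uniform $t$. The part of (4) that depends on $j$ is
$$u_j=\frac p{2m}\sum_wg^\pi_w\,\mathbb E_t\big[t_j\sigma^\pi(w,t)\big].$$
Bessel's inequality and (3) give $\|u\|_2\le4p\alpha/\gamma$. Use the two action indicators and $d-2$ features spanning the subspace of (F4). Then $\eta\le Cp\alpha/(\gamma\sqrt d)$.

We bound the nonlinearity by counting sign patterns; see Malykhin (2024) for such bounds on independent functions. Suppose $\psi$ has dimension $d$ and $\mu$ achieves error at most $p/10$. Put
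$$y_j(t)=\frac1p\Big(2^N\Big\langle\psi(j,+),\sum_w\mu(w,t)\Big\rangle-1\Big).$$
Then $\mathbb E_t|t_j-y_j(t)|\le1/10$. With $\operatorname{sign}0=+1$, it follows that $\operatorname{sign}y_j(t)\ne t_j$ with probability at most $1/10$.

All vectors $y(t)$ lie in one subspace of dimension at most $d+1=N/10$. By Sauer's lemma, they have at most $2^{Nh_2(1/10)}$ sign patterns, where $h_2$ is the binary entropy. The entropy of $t$ is therefore at most
$$\operatorname{Ent}(\operatorname{sign}y(t))+\sum_j\operatorname{Ent}\big(t_j\operatorname{sign}y_j(t)\big)\le2Nh_2(1/10)<N.$$
This contradicts the uniformity of $t$. ∎

## C Proof of Theorem 3.6

**Upper bound.** If a function $v$ satisfies
$$\min_a(r+Pv)(s,a)\le v(s)\le\max_a(r+Pv)(s,a)\qquad\text{for all }s\neq s_1,\tag{5}$$
then it agrees outside $s_1$ with the value function of a policy. Indeed, one mixes two actions in each state to attain $v(s)$, and applies backward induction.

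Let $\beta=\varepsilon/(2H)$. Define $\bar v$, $\bar q=r+P\bar v$ and $\tau$ backwards, as follows for $s\ne s_1$:

- If $\max_a\bar q(s,a)-\bar q(s,a_0)\ge2\beta$, put $\tau(s)=1$ and $\bar v(s)=\max_a\bar q(s,a)-\beta$.
- Otherwise put $\tau(s)=0$ and $\bar v(s)=\bar q(s,a_0)$.

Finally let $\bar v(s_1)=\max_a\bar q(s_1,a)$. Then $\bar v$ is the value function of a policy that plays $a_0$ in all skipped states. Also $\bar v\ge\max_a\bar q-2\beta$ everywhere. By induction, $\bar v(s_1)\ge v^\star(s_1)-2\beta H$, so $\operatorname{loss}(\tau)\le\varepsilon$.

Take $f$ with values in $[-1,1]$ on the kept states. Extend it backwards to the skipped states by $f(s)=Pf(s,a_0)$. Then $|f|\le1$ and $Pf=K_\tau f$. Let $v_\pm=\bar v\pm\beta f/2$.

In a skipped state, $v_\pm(s)=(r+Pv_\pm)(s,a_0)$. In a kept state $s\ne s_1$,
$$(r+Pv_\pm)(s,a_0)\le\bar v(s)-\tfrac\beta2\le v_\pm(s)\le\bar v(s)+\tfrac\beta2\le\max_a(r+Pv_\pm)(s,a).$$
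So both functions satisfy (5), and $r+Pv_\pm$ are action-value functions. Their difference is $\beta K_\tau f$. Hence $\operatorname{dist}_\varphi(K_\tau f)\le2\eta/\beta=4H\eta/\varepsilon$ at every stage.

**Lower bound.** Each of the stages $2,\dots,H$ is a copy of $[n]$. Regardless of the action, $s_1$ moves to a uniform state, and $j$ moves to a uniform element of $[n]\setminus\{j\}$. From stage 2 on, the reward is $\alpha\mathbf 1\{a=+\}$ with $\alpha=32\varepsilon/H\le1$. There is no reward at $s_1$.

Fix a policy, and let $\omega_h$ be the oscillation of $v^\pi$ on stage $h$. We have
$$q^\pi_h(j,a)=\alpha\mathbf 1\{a=+\}+\frac{\sum_iv^\pi_{h+1}(i)-v^\pi_{h+1}(j)}{n-1}.$$
Thus $\omega_h\le\alpha+\omega_{h+1}/(n-1)$, which gives $\omega_h\le2\alpha$. The two action indicators therefore achieve $\eta\le\alpha/(n-1)=\eta_n$.

Let $u_h$ be the average of $1-\tau$ over stage $h$. The state is uniform at every stage from 2 on, so $\operatorname{loss}(\tau)=\alpha\sum_hu_h$. A loss of at most $\varepsilon$ means $\sum_hu_h\le H/32$.

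Stages $2,\dots,H$ contain at least $H/4$ disjoint consecutive pairs, so $u_h+u_{h+1}\le1/8$ for some $h\ge2$. By Markov's inequality, at least $3n/4\ge2(D+1)$ indices have $\tau\ge1/2$ at both stages. Choose disjoint sets $I,I'$ of $D+1$ such indices.

Given $\xi\in\{\pm1\}^I$, define $f$ on stage $h+1$ so that $\tau f$ equals $-\xi_i/2$ at $i\in I$ and takes the opposite values on $I'$. Let $f$ vanish at all other states. Then $|f|\le1$ and $\sum\tau f=0$. Hence $K_\tau f(i,+)=\xi_i/(2(n-1))$ for $i\in I$ at stage $h$. Lemma 4.5 gives
$$\kappa_\psi(\tau)\ge\frac1{2(n-1)}=\frac{H\eta_n}{64\varepsilon}.\qquad∎$$

## D Proof of Theorem 3.7

**The MDP.** Let $m=\lfloor d/2\rfloor$ and $n=\lfloor\sqrt d/2\rfloor$. No transition depends on the action.

- The initial state moves to a uniform *source* $x\in\{\pm1\}^n$ at stage 2.
- Consider the source $x$, or the *corridor* state $(h,x)$, at a stage $h\le H-2$. With probability $1/(H-1-h)$ it moves to a *landing* state $(h+1,i,y)$, where $i$ is uniform in $[m]$ and $y\sim k_n(\cdot|x)$. Otherwise it moves to the corridor state $(h+1,x)$.
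- The landing state $(t,i,y)$ moves to the *final* state $(t,i)$ at stage $t+1$. Any remaining steps are spent in a sink.

Corridor and sink states pay nothing and have range $0$. All other states pay $\mathbf 1\{a=+\}$ and have range $1$. Starting from a source, the *class* $(t,i)$ of the landing state is uniform over $m(H-3)$ values.

At each stage, $q^\pi-r$ is a polynomial of degree at most two in $x$ on sources and corridor states. It is a function of $i$ on landing states, and zero on final and sink states. The reward, the monomials of $x$ and the indicators of $i$ therefore give $\eta=0$, where $s_1$ uses the constant monomial. The number of features is $2+n(n+1)/2+m\le d$.

**The lower bound.** Every source has a copy in $M'$. So some stage $h$ contains copies of at least $2^n/H'$ distinct sources. Fix one copy of each, and let $X$ be uniform among these sources.

Start from the copy of $X$ and play $a_0$ throughout. Let $W$ be the state at stage $h+1$. The next copy visited is a copy of a landing state, whose last component we call $Y$. Then $X\to W\to Y$ is a Markov chain with $Y\sim k_n(\cdot|X)$.

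At most $D$ classes have a copy of a landing state at stage $h+1$. To see this, suppose $D+1$ classes do, and assign arbitrary signs to their final states and zero to all other states of $\mathcal X$. For a state at stage $h+2$, let $f$ be the expected value assigned to the first copy met from that state on, itself included. At each of the $D+1$ landing copies, the one-step expectation of $f$ is the sign of its class. Lemma 4.5 then gives $\kappa_\psi(M')\ge1$, a contradiction.

Thus $W$ is a copy with probability at most $D/(m(H-3))$. Suppose $D<dH/200$. Since $m\ge d/3$ and $H-3\ge H/4$, this probability is at most $1/16$.

Let $G$ be the set of auxiliary states in the support of $W$. On $G$, the kernel from $W$ to $Y$ is one step of $M'$ followed by a fixed kernel, so its nonlinearity is at most $1/100$. The kernel from $X$ to $W$ obeys the same bound. Lemma 4.7 with $L=H'$ gives
$$DH'\ge e^{\sqrt n/4}/(3\cdot10^4n)\ge c\exp(c\,d^{1/4}).$$

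If stages are preserved, all sources have copies at stage $h=2$, so we may take $L=1$. Moreover, $W$ is a copy only if the landing stage is $3$. This has probability $1/(H-3)\le1/16$ when $H\ge19$. Lemma 4.7 now applies without any assumption on $D$. ∎

## E Proof of Theorem 3.8

### E.1 The lower bound

Let $m=2^k\in(d/32,d/16]$, $\ell=H-1-k\ge H/2+3$ and $p=1/\ell$. The family is indexed by a secret word $u^\star\in\{\pm1\}^\ell$.

For $0\le j<\ell$, stage $j+2$ contains the *tree states* $(u,w)$ with $u\in\{\pm1\}^j$ and $w\in[m]$. Each $j$ has its own binary selector, with $m$ leaves and $\alpha=1$. The initial state moves to $(\emptyset,w)$ with $w$ uniform. Under action $a$, the tree state $(u,w)$ behaves as follows:

- It pays $\mathbf 1\{ua=u^\star\}$.
- With probability $p$, it moves according to $\mu_{w,a}$ in selector $j$.
- Otherwise it moves to $(ua,w')$ with $w'$ uniform, or to a sink if $j=\ell-1$.

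After the root of a selector, any remaining steps are spent in the sink, which has one state per stage. The initial state and the sink pay $\mathbf 1\{a=+\}$.

**Ranges.** States outside the tree have range at least $1$. At $(u,w)$, changing the policy only inside selector $j$ moves $g_w^\pi$ between $-1$ and $1$, by Lemma 4.4. This changes the gap of $(u,w)$ by $2p$. Its range is therefore at least $p\ge1/H$.

**Misspecification.** Fix $\pi$. Let $Q_j$ be the function $Q^\pi$ of selector $j$, and let $b_j$ be its average over leaves and actions. Let $B_\ell$ be the value of the sink at stage $\ell+2$, and put $B_j=pb_j+(1-p)B_{j+1}$.

Starting from $(u,w)$ with $w$ uniform, let $V(u)$ be the value and $\rho(u)$ the probability of collecting the secret reward. By Lemma 4.4, the average of $Q_j(w,a)$ over $w$ is within $1/(2m)$ of $b_j$, however $a$ depends on $w$. Backward induction gives
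$$|V(u)-B_j-\rho(u)|\le(\ell-j)p/(2m)\le1/(2m).$$
Since $\rho$ vanishes outside the prefixes of $u^\star$, there is $\lambda_j\in[0,1]$ such that
$$\big|q^\pi((u,w),a)-pQ_j(w,a)-(1-p)B_{j+1}-\lambda_j\mathbf 1\{ua\text{ is a prefix of }u^\star\}\big|\le1/(2m).$$

Assign to the words of each length unit vectors in $\mathbb R^{\lfloor d/2\rfloor}$ whose pairwise inner products have absolute value at most $C\sqrt{\ell/d}$. Normalized random sign vectors do this, by Hoeffding's inequality. A tree state uses the vector of $ua$ and the indicator of $(w,a)$ as features.

The selectors present at any one stage are at distinct depths, so together they need fewer than $2m$ indicators. The sink needs two. The total is at most $d/2+4m+2\le d$, and $\eta\le C\sqrt{H/d}$.

**Hardness.** The rewards other than the secret one are maximized by playing $+$ outside the tree, whatever is played inside it. The secret reward can be collected with probability $(1-p)^{\ell-1}\ge1/e$. So a $1/8$-optimal policy completes the word $u^\star$ with probability greater than $1/5$. No policy does this for more than four words.

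Neither the transitions nor the features depend on $u^\star$. Draw $u^\star$ uniformly, and couple the learner's run with its run on the MDP without the secret reward. The two runs agree until $u^\star$ is completed. After $T$ episodes, the success probability is therefore at most $(T+4)/2^\ell$. Success with probability $1/2$ requires $T\ge2^{\ell-1}-4\ge2^{H/2}$.

### E.2 The upper bound

Let $\beta=H\kappa$. Let $\mathcal F_h$ consist of the linear functions clipped to $[0,H-h+1]$, with $\mathcal F_{H+1}=\{0\}$. Write $\mathcal Tf_{h+1}=r+P\max_af_{h+1}(\cdot,a)$.

Every $\mathcal Tf_{h+1}$ is uniformly within $\beta$ of a member of $\mathcal F_h$. Hence some $f^\circ\in\prod_h\mathcal F_h$ has $|f^\circ_h-\mathcal Tf^\circ_{h+1}|\le\beta$ for all $h$. It follows that $\max_af_1^\circ(s_1,a)\ge v^\star(s_1)-H\beta$.

**Algorithm.** Put $B=d/\kappa^2$, $T=\lceil4B/\kappa\rceil$ and $\nu=\kappa\beta/(2T)$. In round $j\le T$, choose a surviving $f^j\in\prod_h\mathcal F_h$ that maximizes $\max_af_1(s_1,a)$ up to $\kappa$. Run its greedy policy $\pi^j$ for $n$ episodes.

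Then eliminate $f$ if, for some $h$ and $g\in\mathcal F_h$, the empirical mean of
$$w\cdot\big(f_h(S_h,A_h)-R_h-\max_af_{h+1}(S_{h+1},a)\big)-\beta|w|\tag{6}$$
exceeds $\nu$. Here $w=\operatorname{sign}(f_h-g)\mathbf 1\{|f_h-g|>3\beta\}$, evaluated at $(S_h,A_h)$. At the end, return the policy with the largest empirical return.

The statistics (6) are bounded by $O(H)$. They are computed from $3d$ parameters by $O(d)$ arithmetic operations and comparisons, so their pseudo-dimension is $\mathrm{poly}(d)$ (Goldberg and Jerrum, 1995). For a polynomial $n$, with probability $1-\zeta$, all empirical means and returns in all rounds are within $\nu$ of their expectations. We work on this event.

**Analysis.** The expectation of (6) is nonpositive for $f^\circ$, so $f^\circ$ survives. Let $D_h^j$ be the state-action law of $\pi^j$ at stage $h$, and let
$$E_h^j=\{|f^j_h-\mathcal Tf^j_{h+1}|>4\beta\}.$$
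Take $g$ within $\beta$ of $\mathcal Tf^j_{h+1}$. Then $w\ne0$ on $E_h^j$, and the conditional mean of (6) for $f^j$ is at least $\beta|w|$. Since $f^j$ survived the earlier rounds,
$$D_h^i(E_h^j)\le2\nu/\beta=\kappa/T\qquad\text{for }i<j.\tag{7}$$
Optimism and telescoping of the Bellman residuals give
$$v^\star(s_1)-v^{\pi^j}(s_1)\le6H\beta+H\sum_hD^j_h(E^j_h).\tag{8}$$

Fix $h\ge2$. Apply Lemma 4.6 with $\delta=\kappa$ to the average of $D^1_{h-1},\dots,D^T_{h-1}$, and discard the transitions with $P(s|z)>B\mu(s)$. This leaves measures $\tilde D^j\le D^j_h$ with $\tilde D^j(s,a)\le B\mu(s)$. The average discarded mass is at most $3\kappa$. For $h=1$, the same holds with $\mu$ the point mass at $s_1$.

Let $N^j=\sum_{i<j}\tilde D^i$, and split the terms of $\sum_j\tilde D^j(E^j_h)$ into two groups.

- Terms with $N^j(s,a)<B\mu(s)$ sum to at most $2B\mu(s)$ for each pair. As there are two actions, they contribute at most $4B\le\kappa T$.
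- All other terms have $\tilde D^j(s,a)\le N^j(s,a)$. By (7), they contribute at most $\kappa T$.

So the average of $D_h^j(E_h^j)$ over $j$ is at most $5\kappa$. By (8), some $\pi^j$ is $11H^2\kappa$-optimal. The final selection loses at most $2\nu\le H^2\kappa$. ∎

## F Deferred proofs for Section 4

**Proof of Lemma 4.1.** Both policies follow $\pi'$ before stage $t$ and $\pi$ after it. In $s\in\mathcal S_t$, mixing actions attains every value in an interval of length $\operatorname{range}^\pi(s)$. Choose the two mixtures so that their values differ by $y(s)$. ∎

**Proof of Lemma 4.2.** Write $G(s)=(\mathbb E_\lambda g^\pi(s)^2)^{1/2}$, and use backward induction on $h$. By the minimax theorem, it suffices to show that for all weights $\omega\ge0$ on $\mathcal S_h$,
$$\sum_s\omega(s)G(s)\le3^{H-h}N,\qquad\text{where }N=\max_\pi\sum_s\omega(s)|g^\pi(s)|.$$
Let $u$ be the uniform policy. For $t>h$, define
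$$L_ty(s)=\tfrac12\big(\mathbb E_{u,s,+}\,y(S_t)-\mathbb E_{u,s,-}\,y(S_t)\big).$$
Unrolling (1) gives, on $\mathcal S_h$,
$$g^\pi=g^u+\sum_{t>h}L_t(\sigma^\pi g^\pi).\tag{9}$$

If $|y|\le|g^\pi|$ on $\mathcal S_t$ for some $\pi$, Lemma 4.1 gives $2L_ty=g^{\pi^+}-g^{\pi^-}$. Hence $\sum_s\omega(s)|L_ty(s)|\le N$.

Let $\rho_t$ be given by the induction hypothesis, and put $\bar g=\mathbb E_{\rho_t}|g^\pi|$ on $\mathcal S_t$. By convexity, the same bound holds whenever $|y|\le\bar g$, because $y$ is the $\rho_t$-average of the functions $y|g^\pi|/\bar g$, with $0/0=0$.

For $s'\in\mathcal S_t$, the vector $Y(s')=(\sigma^\pi(s')g^\pi(s'))_\pi\in L^2(\lambda)$ has norm at most $G(s')\le3^{H-t}\bar g(s')$. Apply (F3) to the matrix $\omega(s)L_t(s,s')\bar g(s')$ to get
$$\sum_s\omega(s)\|L_tY(s)\|\le2\cdot3^{H-t}N.$$
By (9) and the triangle inequality,
$$\sum_s\omega(s)G(s)\le\Big(1+2\sum_{t=h+1}^H3^{H-t}\Big)N=3^{H-h}N.\qquad∎$$

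**Proof of Lemma 4.4.** Let $w_1,\dots,w_n$ be the children of $w$. By (1), with $x$ uniform,
$$g^\pi_{w_i}=2\,\mathbb E[x_iv^\pi(w,x)]=g^\pi_w\,\mathbb E[x_i\sigma^\pi(w,x)].$$
Choosing $\sigma^\pi(w,x)=\pm x_i$ gives $g^\pi_{w_i}=\pm g^\pi_w$. Doing so along the path from the root proves the first claim.

For the second claim, suitable signs $\xi_i$ give
$$\sum_i|\mathbb E[x_i\sigma^\pi(w,x)]|=\mathbb E\Big[\sigma^\pi(w,x)\sum_i\xi_ix_i\Big]\le\mathbb E|x_1+\dots+x_n|=:c_n.$$
Here $c_1=c_2=1$, and $c_n\le\sqrt n$ by Cauchy–Schwarz. Multiply these bounds over the levels. ∎

**Proof of Lemma 4.5.** Choose $b\in\mathbb R^{D+1}$ with $\|b\|_1=1$ and $\sum_ib_i\psi(z_i)=0$. Take $f$ for the signs of $b$. For every $\theta$,
$$\sum_ib_i\big(Kf(z_i)-\langle\psi(z_i),\theta\rangle\big)\ge\beta.$$
So one of the errors has absolute value at least $\beta$. ∎

**Proof of Lemma 4.6.** Let $B=D/\delta^2$ and $E_z=\{y:K(y|z)>B\mu(y)\}$, so that $\mu(E_z)\le1/B$. Take $m=\lceil D/\delta\rceil$ independent copies $Z_i$ of $Z$, and put
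$$e_i=K(E_{Z_i}\mid Z_i),\qquad o_i=K\Big(\bigcup_{j\ne i}E_{Z_j}\,\Big|\,Z_i\Big).$$
By independence, $\mathbb E\,o_i\le(m-1)/B\le\delta$.

Given signs $\xi_i$, let $f(y)=\xi_i$ if $y$ belongs to $E_{Z_i}$ and to no other of these sets. Let $f(y)=0$ at all other points. Then $\xi_iKf(Z_i)\ge e_i-o_i$. By Lemma 4.5, at most $D$ indices have $e_i-o_i>\kappa$. Hence
$$\sum_ie_i\le D+m\kappa+\sum_io_i.$$
Taking expectations and dividing by $m$ gives $\mathbb E\,e_1\le\kappa+2\delta$. ∎

**Proof of Lemma 4.7.** We first record the level-one inequality. If $a$ is a sub-probability measure on $\{\pm1\}^n$ with $a\le\Lambda2^{-n}$ and $\Lambda\ge e$, then
$$\Big\|\sum_xa(x)x\Big\|_2^2\le2\ln\Lambda.\tag{10}$$
To prove it, let $s>0$ be the mass of $a$ and let $u$ be the mean of $a/s$. Jensen's inequality gives
$$e^{\|u\|^2}\le\mathbb E_{x\sim a/s}\,e^{\langle u,x\rangle}\le(\Lambda/s)e^{\|u\|^2/2}.$$
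So the left side of (10) is at most $2s^2\ln(\Lambda/s)$, which is increasing in $s\in(0,1]$.

For fixed $x$ and uniform $y$, the variable $\langle x,y\rangle/\sqrt n$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the definition of $k_n$,
$$\mathbb E\langle X,Y\rangle=\sqrt n,\qquad\mathbb E\langle X,Y\rangle^2\le2n.$$

Call the two kernels $K_1$ and $K_2$, and put $B=10^4D$. Let $\mu$ be the law of $W$, and let $\nu$ be the law of $Y$ given $W\in G$. Since $k_n\le2n2^{-n}$, we have $\nu\le3n2^{-n}$. Define
$$\mathcal E=\big\{W\in G,\ \ K_1(W|X)\le B\mu(W),\ \ K_2(Y|W)\le B\nu(Y)\big\}.$$
Two applications of Lemma 4.6 with $\delta=1/100$ give $\mathbb P(\mathcal E^c)\le1/16+0.06\le1/8$. By Cauchy–Schwarz,
$$\mathbb E\big[\langle X,Y\rangle\mathbf 1_{\mathcal E}\big]\ge\sqrt n-\sqrt{2n/8}=\sqrt n/2.$$

Given $W=w\in G$, the variables $X$ and $Y$ are independent, and $\mathcal E$ is a product event. Restrict their conditional laws to its two factors. By Bayes' rule, the restricted law of $X$ is at most $BL2^{-n}$. The restricted law of $Y$ is at most $3nB2^{-n}$.

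Apply (10) to both with $\Lambda=3nBL$. By Cauchy–Schwarz,
$$\mathbb E\big[\langle X,Y\rangle\mathbf 1_{\mathcal E}\mid W=w\big]\le2\ln\Lambda.$$
Averaging over $w$ gives $\sqrt n/2\le2\ln(3\cdot10^4\,nDL)$, which is the claim. ∎
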